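# Collectively Rational Mixed Nash Equilibria are Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** So and Ma showed that a spectral condition under which smoothed best response learns a mixed Nash equilibrium forces that equilibrium to be strategically Pareto optimal. We ask for the converse. It fails on an open set of games when the players share a learning rate. Once each player has her own rate, it becomes an exact characterization: in every normal-form game, learnability under all regularizers is equivalent to a robust form of strategic Pareto optimality. When this property holds throughout the game, play converges globally at an explicit rate. We also determine how unequal the players must be. At smoothing level $\beta$, small learning rates $\eta_1\ge\dots\ge\eta_N$ stabilize every such equilibrium if and only if $\eta_n\lesssim\beta^n\eta_{n-2}$ for all $n\ge3$, with constants depending only on $N$.

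**Keywords:** learning in games, smoothed best-response, strategic Pareto optimality, timescale separation, last-iterate convergence

## 1 Introduction

A mixed Nash equilibrium gives no player a strict reason to keep her prescribed strategy. Its value as a prediction therefore depends on whether some plausible adjustment process leads back to it. For uncoupled players, who know only their own utilities, this often fails (Jordan, 1993; Hart and Mas-Colell, 2003).

So and Ma (2025) found an economic pattern among the successes. They study players who repeatedly move a fraction $\eta$ of the way toward a smoothed best response. A spectral condition, *local uniform stability*, makes these dynamics converge locally. It also makes the equilibrium locally *strategically Pareto optimal*: once externalities are removed, no nearby profile is better for everyone.

Pareto optimality does not, in turn, make their dynamics converge. In Jordan's game, three players choose $x_n\in[-1,1]$ and receive $-x_1x_3$, $x_2x_1$ and $x_3x_2$. The product of these payoffs is never positive, so the equilibrium at the origin is strategically Pareto optimal. Yet every regularizer gives unstable dynamics when the smoothing is small.

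This failure relies on all players using the same $\eta$, which uncoupled players have no means of arranging. We therefore ask:

> *If each player learns at her own rate, is collective rationality enough for learnability, and how far apart must the rates be?*

We answer both parts. The second answer comes from a simple observation about oscillations. Collective rationality requires someone to be losing at every instant of a cycle, while a player loses only for as long as she lags behind her incentives. Two lagging players cannot cover a whole cycle, but three can. Accordingly, the threshold compares each player with the one *two* places ahead of her.

### 1.1 Main results

We call an equilibrium *locally collectively rational* if no coalition can jointly improve its strategic payoffs nearby, even after small bonuses are attached to actions. We call it *learnable* if every nearby smoothed equilibrium, for any regularizers, can be stabilized by some learning rates. Sections 2 and 3 give the formal definitions.

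**Theorem 1.** *Consider any $N$-player normal-form game.*

*(a) A mixed Nash equilibrium is learnable if and only if it is locally collectively rational.*

*(b) The game is collectively rational if and only if, for all regularizers and smoothing levels, some learning rates make a smoothed equilibrium globally asymptotically stable.*

*When these conditions hold, all sufficiently separated rates work, however the players are ordered.*

The other results measure the separation that is needed.

> **A common rate is not enough.** For each $N\ge3$, there is an open set of collectively rational games in which a common rate fails for every regularizer once the smoothing is small (Proposition 2).

> **Polynomial separation gives global convergence.** For fixed $N$, play is an $\varepsilon$-approximate Nash equilibrium after $\varepsilon^{-O(N^2)}$ rounds (Theorem 2). The quadratic exponent is unavoidable for rates that are stable across the whole class (Corollary 1).

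> **Local stability has a sharp threshold.** Up to constants independent of the numbers of actions, it is $\eta_n\asymp\beta^n\eta_{n-2}$ (Theorem 3).

### 1.2 Related work

The closest work is So and Ma (2025), whose convergence theorem is local and assumes uniform stability. Their proof of Pareto optimality passes through the $\mathrm P_0$-functions of Moré and Rheinboldt (1973), and we reuse that step in Lemma 1. For two players with a common rate, Hofbauer and Hopkins (2005) show that stability under all perturbed best responses characterizes rescaled zero-sum games.

Player-dependent rates were proposed by Leslie and Collins (2003). They prove convergence in two-player zero-sum and partnership games, in Shapley's game, and in $N$-player matching pennies. The link between principal minors and adjustment speeds is older. It goes back to Metzler (1945) and Fisher and Fuller (1958), and McFadden (1968) developed a global version for price adjustment. In particular, the local sufficiency in Theorem 1 is essentially the Fisher–Fuller theorem when every player has two actions. Our contributions are the equivalence for all normal-form games, the global rate, and the sharp threshold.

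Block $\mathrm P$-functions are known to give uniqueness and Lipschitz dependence of equilibria, while convergence results use further assumptions (Parise and Ozdaglar, 2019). Fiez and Ratliff (2020) quantify timescale separation in two-player zero-sum games. Ghosh (2026) studies best-response dynamics with unequal speeds in concave games, and shows that any fixed speeds can cycle in some strongly monotone game.

Our Lyapunov function is assembled from the regularized regret used by Hofbauer and Hopkins (2005) and Hofbauer and Sandholm (2007). Lemma D.1 is a quantitative, block version of the sector bound of Kellogg (1972). Its auxiliary parameters play the role of loop transformations in control theory.

## 2 Preliminaries

Player $n\in[N]$ has a simplex $\Omega_n$ of mixed strategies, viewed as a full-dimensional subset of $\mathbb R^{d_n}$, and a multilinear utility $f_n$ on $\Omega=\prod_n\Omega_n$. Her payoff gradient $g_n=\nabla_nf_n$ does not depend on $x_n$. The *game Jacobian* $J(x)$ is the derivative of $g=(g_1,\dots,g_N)$, and its diagonal blocks vanish. The game is *polymatrix* if $g$ is affine.

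A *mixed equilibrium* is an interior point $x^*$ with $g(x^*)=0$. Following So and Ma, it is *strategically Pareto optimal* if no $y$ makes all the strategic components
$$\tilde f_n(y)=f_n(y)-f_n(x_n^*;y_{-n})=\langle g_n(y),y_n-x_n^*\rangle$$
positive. The local version restricts $y$ to a neighborhood of $x^*$.

### 2.1 Smoothed best response with individual rates

A *regularizer* $h_n$ is continuous and strongly convex on $\Omega_n$, smooth in the interior, and steep at the boundary. For $\beta>0$, let
$$B_n(p)=\arg\max_{y\in\Omega_n}\ \langle p,y\rangle-\beta h_n(y).$$
Given learning rates $\eta_n\in(0,1]$, we study
$$x_n(t+1)=(1-\eta_n)\,x_n(t)+\eta_nB_n\big(g_n(x(t))\big).\tag{1}$$
Equal rates give the dynamics of So and Ma. The fixed points of (1) are the *smoothed equilibria*. They are interior and do not depend on the rates. At such a point $x$, the linearization of (1) is
$$I-D\big(I-\beta^{-1}H^{-1}J(x)\big),\qquad D=\operatorname{diag}(\eta_nI),\quad H=\operatorname{diag}\big(\nabla^2h_n(x_n)\big).\tag{2}$$
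If $J(x^*)$ is invertible, the implicit function theorem gives smoothed equilibria $x^\beta\to x^*$ as $\beta\to0$.

**Definition 1 (Learnability).** A mixed equilibrium is *learnable* if it has a neighborhood in which every smoothed equilibrium, for any $h$ and $\beta$, is asymptotically stable under (1) for some rates.

A statement holds for *sufficiently separated* rates if it holds whenever every two rates differ by at least a certain factor. This factor may depend on the game, $h$, $\beta$ and the smoothed equilibrium in question.

### 2.2 Normalization

Give each $\mathbb R^{d_n}$ a norm, with dual norm $\|\cdot\|_*$, and put $\|x\|=\sum_n\|x_n\|$. A game with regularizers is *normalized* if every $h_n$ is $1$-strongly convex and
$$\|g_n(x)-g_n(y)\|_*\le\|x-y\|.$$
Rescaling $f$, $h$ and $\beta$ achieves this without changing (1).

Payoffs in $[-1,1]$ with entropy regularizers are normalized for the $\ell_1$-norm on probability vectors. For a player with two actions we use $\Omega_n=[-1,1]$, where entropy gives $B_n(p)=\tanh(p/\beta)$.

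## 3 Collective rationality of Nash equilibria

Smoothing displaces an equilibrium much as a small bonus on each action would, so we need a form of Pareto optimality that survives such bonuses. A *tilt* of the game adds a linear function of $x_n$ to each $f_n$. Every interior profile $x$ is an equilibrium of exactly one tilt, and the strategic components there are
$$\gamma_n(y\mid x)=\langle g_n(y)-g_n(x),\,y_n-x_n\rangle.$$

**Definition 2 (Collective rationality).** A profile $y\ne x$ is a *joint improvement* on $x$ if $\gamma_n(y\mid x)>0$ for every *mover*, that is, every $n$ with $y_n\ne x_n$.

- A game is *collectively rational* if it contains no such pair.
- A mixed equilibrium is *locally collectively rational* if some neighborhood of it contains no such pair.
- A block matrix $J$ is *collectively rational* if every $v\ne0$ has a block $v_n\ne0$ with $\langle(Jv)_n,v_n\rangle\le0$.

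The first condition says that $-g$ is a block $\mathrm P_0$-function. It suffices to check interior pairs, because contracting a pair slightly toward an interior point preserves both the movers and the strict inequalities.

**Lemma 1 (Jacobian criterion).** *Let $U\subset\Omega$ be a product of open convex sets. Then $U$ contains no joint improvement if and only if $J(x)$ is collectively rational for all $x\in U$.*

Say that $m$ *influences* $n$ if $g_n$ depends on $x_m$, and call the game *connected* if this directed graph is strongly connected. The next result relates Definition 2 to the notions of So and Ma.

**Proposition 1 (Economic meaning).** *Let $x^*$ be a mixed equilibrium.*

*(a) A connected game is collectively rational if and only if every mixed equilibrium of every tilt is strategically Pareto optimal.*

*(b) A connected polymatrix game is collectively rational if and only if $x^*$ is strategically Pareto optimal.*

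*(c) Suppose that all players have two actions and no principal minor of $J(x^*)$ of order at least two vanishes. Then $x^*$ is locally collectively rational if and only if it is locally strategically Pareto optimal.*

*(d) Suppose that $x^*$ is locally uniformly stable: $H^{-1}J(x)$ has purely imaginary spectrum for all nearby $x$ and all block-diagonal $H\succ0$. Then $x^*$ is locally collectively rational.*

Tilts do matter in degenerate games. If $f_1=f_2=-f_3=x_1x_2x_3$, the origin is strategically Pareto optimal, but players 1 and 2 can jointly improve on $(0,0,a)$ for every $a\ne0$.

Collective rationality is also substantially weaker than uniform stability.

**Proposition 2 (Robust failure of a common rate).** *For each $N\ge3$, there is a nonempty open set of two-action games that are collectively rational and have a mixed equilibrium, with the following property. For every $h$ and all sufficiently small $\beta$, the smoothed equilibrium is unstable whenever $\eta_1=\dots=\eta_N$.*

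Appendix A contains the proofs for this section.

## 4 Convergence under collective rationality

From now on, label the players so that $\eta_1\ge\dots\ge\eta_N$, and put $\Lambda=1+1/\beta$.

**Theorem 2 (Global convergence).** *A normalized, collectively rational game has a unique smoothed equilibrium $x^\beta$ for each $\beta>0$. Suppose that*
$$\eta_n\le(50N)^{-2}\Lambda^{2-4n}\,\eta_{n-1}\qquad(2\le n\le N).\tag{3}$$
*Let $R$ bound $\max(f_n-\beta h_n)-\min(f_n-\beta h_n)$ for every $n$. Then, from every initial profile,*
$$\|x(t)-x^\beta\|\le\Lambda^N\sqrt{2\beta NR}\;e^{-\eta_Nt/4}.$$

To see why, suppose that player $k$ changes her strategy and the faster players settle into a new smoothed equilibrium among themselves. Every faster player who moves has a positive gain $\gamma_n$, so player $k$ cannot have one. She therefore faces a monotone problem, on which smoothed best response converges.

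Appendix B turns this into a Lyapunov function: the sum of the players' regrets, each computed as if all faster players had already settled. The function depends on the rates only through their order. Hence the proof also gives convergence for $\eta_n(t)=(t+1)^{-a_n}$ with any distinct $a_n\in[0,1]$, since (3) eventually holds and $\sum_t\eta_N(t)=\infty$. Players who draw their exponents independently and uniformly thus converge almost surely, without any coordination.

## 5 The separation needed for stability

Condition (3) puts every player on a separate timescale. For local stability, two players may share one, and we can identify the exact requirement.

**Theorem 3 (Sharp threshold).** *For each $N$ there is $c_N\in(0,1]$ such that the following hold for all $\beta\in(0,1]$.*

*(a) Suppose that $\eta_1\le c_N\beta^3$ and*
$$\eta_n\le c_N\,\beta^n\,\eta_{n-2}\qquad(3\le n\le N).$$
*Then, in every normalized game, each smoothed equilibrium $x$ with $J(x)$ collectively rational is asymptotically stable.*

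*(b) Suppose that $\eta_n>(3\beta)^n\eta_{n-2}$ for some $n\ge3$. Then some collectively rational two-action game, with payoffs in $[-1,1]$ and entropy regularizers, has an unstable smoothed equilibrium.*

The proof is in Appendix D. For $N\ge3$, let
$$\kappa_N=N+(N-2)+(N-4)+\cdots,$$
where the sum ends at $3$ or $4$. Its first values are $3,4,8,10,15$, and $\kappa_N\ge N^2/4$.

By Theorem 3, the least spread $\eta_1/\eta_N$ that stabilizes all normalized, collectively rational games is $\Theta_N(\beta^{-\kappa_N})$. It is attained by taking $\eta_1=\eta_2$ and equality in (a). This spread also limits the speed of learning.

**Corollary 1 (Time to equilibrium).** *Let $N\ge3$ and $0<\varepsilon<1/5$. Consider entropy regularizers and all collectively rational games with payoffs in $[-1,1]$ and at most $K\ge2$ actions per player. Let $T(\varepsilon)$ be the least $T$ for which one choice of $(\beta,\eta)$ ensures, in all these games, that:*

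- *the smoothed equilibrium is stable;*
- *from every start, $x(t)$ is an $\varepsilon$-approximate Nash equilibrium for all $t\ge T$.*

*Then, with $L=\varepsilon^{-1}\log K$,*
$$\tfrac12(15\varepsilon)^{-\kappa_N}\le T(\varepsilon)\le O_N\big(L^{2N^2-2}\log L\big).$$

## 6 Discussion

With individual learning rates, collective rationality is both necessary and sufficient for learning under all regularizers. Two limits of the results deserve mention.

**Quantifying over regularizers.** Definition 1 uses one neighborhood for all regularizers. We do not claim that collective rationality is necessary if one first fixes $h$ and then asks only for stability at sufficiently small $\beta$.

**Local and global separation.** The local exponent $\kappa_N\sim N^2/4$ is exact. The global exponent $2N^2-2$ matches it only up to a constant factor.

**Open Question 1.** *Does the condition of Theorem 3(a) already give global convergence in every normalized, collectively rational game?*

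## A Proofs for Section 3

A real square matrix is $\mathrm P_0$ if its principal minors are nonnegative. We use two classical facts.

- A matrix $A$ is $\mathrm P_0$ if and only if every $s\ne0$ has an index with $s_n\ne0$ and $s_n(As)_n\ge0$ (Fiedler and Pták, 1966).
- If $Q$ is differentiable on a box and $Q'$ is $\mathrm P_0$ throughout, then any distinct $s,s'$ in the box have an index with $s_n\ne s_n'$ and $(s_n-s_n')(Q_n(s)-Q_n(s'))\ge0$ (Moré and Rheinboldt, 1973, Corollary 5.3).

In particular, for two-action games, $J$ is collectively rational exactly when $-J$ is $\mathrm P_0$.

**Proof of Lemma 1.** We have
$$\gamma_n(x+\tau v\mid x)=\tau^2\langle(J(x)v)_n,v_n\rangle+O(\tau^3),$$
so a violation for $J(x)$ gives a joint improvement in $U$.

Conversely, take distinct $x,x+v\in U$, with set of movers $S$. For $s\in[0,1]^S$, move each $n\in S$ to $x_n+s_nv_n$, and let $Q_n(s)$ be the value of $-\langle g_n,v_n\rangle$ at that profile. The Jacobian of $Q$ has entries $-v_n^\top J_{nm}v_m$, so it is $\mathrm P_0$ by the first fact. The second fact, applied to $\mathbf 0$ and $\mathbf 1$, gives a mover with $\gamma_n(x+v\mid x)\le0$. ∎

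**Lemma A.1.** *In a connected game, an open set containing a joint improvement contains one in which everybody moves.*

*Proof.* Choose a pair $x,y$ whose set of movers $S$ is maximal. If $S\ne[N]$, some $n\notin S$ is influenced by a member of $S$. Then $g_n(y_S,x_{-S})-g_n(x)$ is a nonzero polynomial in $(x,y_S)$. Perturb these variables so that its value is nonzero, and move $y_n$ slightly in the direction of that value. Player $n$ now gains, and the earlier inequalities persist. This contradicts maximality. ∎

**Lemma A.2.** *If $J$ is not collectively rational, then $\det(I-H^{-1}J)<0$ for some block-diagonal $H\succ0$.*

*Proof.* Let $v$ be a violating vector, with nonzero blocks $S$. The matrix $A=(-v_n^\top J_{nm}v_m)_{n,m\in S}$ satisfies $A\mathbf 1<0$, so it has a negative principal minor $\det A_T$. Let $W$ be block diagonal, with $W_n=\tau v_nv_n^\top$ for $n\in T$ and $W_n=0$ otherwise. Sylvester's determinant identity gives
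$$\det(I-WJ)=\det(I+\tau A_T),$$
which is negative for large $\tau$. Take $H^{-1}=W+\delta I$ with $\delta>0$ small. ∎

**Proof of Proposition 1.** Part (a) follows from Lemma A.1. In a polymatrix game, the gains are homogeneous quadratic functions of $y-x$. Any improvement can therefore be scaled and translated to $x^*$, which gives (b).

In (c), the forward implication is immediate. Conversely, the minors of order two are nonzero, so the game linearized at $x^*$ is connected. If $J(x^*)$ were not collectively rational, Lemma A.1 would give a direction in which everyone gains at second order. Thus $-J(x^*)$ is $\mathrm P_0$, and its principal minors of order at least two are positive. They remain positive nearby, while the diagonal remains zero. Now apply Lemma 1.

For (d), a negative determinant in Lemma A.2 gives $H^{-1}J$ a real eigenvalue greater than one. Uniform stability excludes this, and Lemma 1 applies. ∎

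**Proof of Proposition 2.** Start with $g(x)=-Ax$, where $A$ has entries $0$ on the diagonal, $1$ above it and $-2$ below it.

Add $s$ to every entry of a $k\times k$ principal submatrix. Its determinant is affine in $s$, and equals $(-1)^k$ at $s=-1$ and $2^k$ at $s=2$. Every principal minor of order $k$ is therefore $(2^k+2(-1)^k)/3$, which is positive for $k\ge2$.

In all nearby games, the corresponding minors of $-J(x)$ remain positive on $\Omega$. These games are collectively rational by Lemma 1, and have a mixed equilibrium $x^*$ with $J(x^*)$ invertible. The smoothed equilibrium is unique by Theorem 2, so it tends to $x^*$.

For any diagonal $H\succ0$, the principal minors of order three of $-H^{-1}J(x^*)$ have positive sum. That sum vanishes for a real matrix with purely imaginary spectrum. Since the trace is zero, $H^{-1}J(x^*)$ must have an eigenvalue with positive real part. For small $\beta$, the corresponding matrix at $x^\beta$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>\beta$. Then $|1-\eta+\eta\mu/\beta|>1$ for every $\eta\in(0,1]$. ∎

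## B Proof of Theorem 2

Define the regularized regret
$$F_n(p,y)=\max_{z\in\Omega_n}\big[\langle p,z-y\rangle-\beta h_n(z)+\beta h_n(y)\big].$$
It is convex in $y$ and vanishes at $y=B_n(p)$. Strong convexity gives the standard inequalities
$$F_n(p,y)\ge\tfrac\beta2\|B_n(p)-y\|^2,\tag{4}$$
$$\langle p-q,B_n(p)-B_n(q)\rangle\ge\beta\|B_n(p)-B_n(q)\|^2,\tag{5}$$
$$F_n(q,y)\le F_n(p,y)+\langle q-p,B_n(p)-y\rangle+\tfrac1{2\beta}\|q-p\|_*^2.\tag{6}$$
Say that player $n$ is *settled* at $x$ if $x_n=B_n(g_n(x))$.

**Lemma B.1.** *If all players in $S$ are settled at both $x$ and $y$, then $\|x-y\|\le\Lambda^{|S|}\|x_{-S}-y_{-S}\|$.*

*Proof.* We induct on $|S|$. The claim is clear if $x_S=y_S$. Otherwise, put $z=(x_S,y_{-S})$. Collective rationality gives a mover $n\in S$ with $\gamma_n(z\mid y)\le0$. By (5),
$$\beta\|x_n-y_n\|^2\le\langle g_n(x)-g_n(z),x_n-y_n\rangle\le\|x_{-S}-y_{-S}\|\,\|x_n-y_n\|.$$
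Removing $n$ from $S$ thus multiplies $\|x_{-S}-y_{-S}\|$ by at most $\Lambda$. ∎

**Construction of a Lyapunov function.** By Brouwer's theorem and Lemma B.1, there is a unique profile $E_kx$ that agrees with $x$ beyond player $k$ and at which players $1,\dots,k$ are settled. In particular, $E_0x=x$, and $E_Nx=x^\beta$ is the unique smoothed equilibrium. Put
$$G_k(x)=g_k(E_{k-1}x),\qquad V_k(x)=F_k(G_k(x),x_k),\qquad V=\sum_kV_k,$$
and let $r_k=\sqrt{2V_k(x)/\beta}$.

The map $G_k$ depends only on $x_{\ge k}$ and is $\Lambda^{k-1}$-Lipschitz in these variables. Moreover,
$$\langle G_k(x)-G_k(y),x_k-y_k\rangle\le0\qquad\text{if }x_{>k}=y_{>k}.\tag{7}$$
Indeed, between $E_{k-1}x$ and $E_{k-1}y$, every mover before $k$ gains by (5), and nobody after $k$ moves. So player $k$ cannot gain.

Take $y=E_kx$. Using $z=y_k$ in the definition of $V_k(x)$, followed by (7) and (4), gives
$$V_k(x)\ge F_k(G_k(y),x_k)\ge\tfrac\beta2\|y_k-x_k\|^2.$$
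Lemma B.1 now yields $\|E_kx-E_{k-1}x\|\le\Lambda^{k-1}r_k$. Summing the geometric series,
$$\|x-E_kx\|\le\beta\Lambda^k\max_{j\le k}r_j.\tag{8}$$

**Bounds for one step.** Let $x^+$ be the next iterate. Put $\alpha=1/(50N)$ and $M=\max_j\sqrt{\eta_j}\,r_j$. Condition (3) reads $\sqrt{\eta_k}\le\alpha\Lambda^{1-2k}\sqrt{\eta_{k-1}}$. Define
$$u_k=B_k(g_k(x))-x_k,\qquad \hat u_k=B_k(G_k(x))-x_k,\qquad\delta_k=\beta^{-1}\|g_k(x)-G_k(x)\|_*.$$
Then $\|\hat u_k\|\le r_k$ by (4), and $\|u_k-\hat u_k\|\le\delta_k$ by (5). We have $\delta_1=0$, and (8) gives $\delta_k\le\Lambda^{k-1}M/\sqrt{\eta_{k-1}}$ for $k\ge2$. Hence
$$\sqrt{\eta_k}\,\delta_k\le\alpha\Lambda^{-k}M.$$
The vector $w_k=B_k(G_k(x))-x_k^+$ can be written in two ways:
$$w_k=(1-\eta_k)\hat u_k+\eta_k(\hat u_k-u_k)=(1-\eta_k)u_k+(\hat u_k-u_k).\tag{9}$$
Both $\|u_k\|$ and $\|w_k\|$ are thus at most $r_k+\delta_k\le2M/\sqrt{\eta_k}$.

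Split $G_k(x^+)-G_k(x)=p_k+q_k$, where $p_k=G_k(x_k^+;x_{-k})-G_k(x)$ is caused by player $k$ and $q_k$ by the slower players. The Lipschitz bound on $G_k$, together with $1/\beta\le\Lambda$, gives
$$\frac{\|p_k\|_*}{\beta}\le2\Lambda^k\sqrt{\eta_k}\,M,\qquad\frac{\|q_k\|_*}{\beta}\le2\Lambda^kM\sum_{m>k}\sqrt{\eta_m}\le4\alpha\sqrt{\eta_k}\,M.$$
Also $\|p_k\|_*\le2\alpha\beta M$. For $k\ge2$ this follows from (3), and $p_1=0$ because $g_1$ does not depend on $x_1$.

Finally, (7) gives $\langle p_k,u_k\rangle\le0$. The second form in (9) then gives $\langle p_k,w_k\rangle\le\|p_k\|_*\delta_k$.

**Contraction.** By (6), $F_k(G_k(x),B_k(g_k(x)))\le\beta\delta_k^2/2$. Applying (6) again and using convexity,
$$\begin{aligned}V_k(x^+)-(1-\eta_k)V_k(x)&\le\tfrac\beta2\eta_k\delta_k^2+\langle p_k,w_k\rangle+\langle q_k,w_k\rangle+\tfrac1{2\beta}\|p_k+q_k\|_*^2\\&\le\big(\tfrac12\alpha^2+2\alpha+8\alpha+18\alpha^2\big)\beta M^2\\&\le22\alpha\max_j\eta_jV_j(x).\end{aligned}$$
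Since $22\alpha N<1/2$, summing over $k$ gives
$$V(x^+)\le V(x)-\tfrac12\sum_k\eta_kV_k(x)\le(1-\eta_N/2)V(x).$$
Combining this with (8),
$$\|x(t)-x^\beta\|\le\Lambda^N\sqrt{2\beta V(x(0))}\;e^{-\eta_Nt/4}.\tag{10}$$
The theorem follows from $V\le NR$. ∎

## C Proof of Theorem 1

**Sufficiency.** Let $x$ be a smoothed equilibrium with $J(x)$ collectively rational. The polymatrix game with gradient $y\mapsto g(x)+J(x)(y-x)$ is collectively rational. It has the same smoothed equilibrium $x$ and the same linearization (2). Normalize it and take rates satisfying (3).

Each $F_k$ is smooth and nonnegative near $(g_k(x),x_k)$, and vanishes there. As $G_k$ is Lipschitz, $V(y)=O(\|y-x\|^2)$. By (10), the $t$-th power of (2) then has norm $O(e^{-\eta_Nt/4})$. Its spectral radius is below one, so $x$ is asymptotically stable in the original game.

With Lemma 1, this proves sufficiency in (a). Adding Theorem 2 proves it in (b).

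**Necessity.** Let $x$ be an interior point where $J(x)$ is not collectively rational, and take $H$ from Lemma A.2. Choose regularizers with $\nabla h_n(x_n)=g_n(x)$ and $\nabla^2h_n(x_n)=H_n$. A small multiple of entropy plus a convex quadratic does this, as in So and Ma (2025, Lemma I.2).

Then $x$ is a smoothed equilibrium for $\beta=1$. For every choice of rates, $D(I-H^{-1}J(x))$ has negative determinant and hence a negative real eigenvalue. So (2) has an eigenvalue greater than one, and $x$ is unstable.

By Lemma 1, such points exist if the game is not collectively rational. They accumulate at any mixed equilibrium that is not locally collectively rational. This proves necessity in both parts, since a globally attracting fixed point must be the only fixed point. ∎

## D Proof of Theorem 3

### D.1 Reduction to an oscillation

Replace $J(x)$ by $J=H^{-1/2}J(x)H^{-1/2}$, which is again collectively rational. Write $|\cdot|$ for the Euclidean norm, and now let $\|v\|=\sum_n|v_n|$. Normalization gives $|(Jv)_n|\le\|v\|$ for real $v$. The linearization is similar to $I-D+DJ/\beta$.

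These properties persist when $J$ is multiplied by $\tau\in[0,1]$, and the spectral radius is below one at $\tau=0$. For (a), it therefore suffices to exclude an eigenvalue $1+s$ of modulus one. Its eigenvector $v$ would satisfy
$$(Jv)_n=\zeta_nv_n,\qquad\zeta_n=\beta(1+s/\eta_n).$$
Collective rationality excludes $s=0$. Put $\omega_n=|s|/\eta_n$, which is nondecreasing in $n$. Since $\operatorname{Re}s=-|s|^2/2$,
$$\operatorname{Re}\zeta_n=\beta\big(1-\tfrac12\eta_n\omega_n^2\big),\qquad|\operatorname{Im}\zeta_n|\le\beta\omega_n,\qquad|\zeta_n|^2\ge(1-\eta_n)\beta^2\omega_n^2.\tag{11}$$
Let $\rho_n=|v_n^\top v_n|/|v_n|^2\in[0,1]$, with $\rho_n=0$ if $v_n=0$. This number is $1$ when player $n$ oscillates along a line and $0$ when she moves on a circle.

### D.2 Someone is always losing

**Lemma D.1.** *Let $b_n>0$ and $\lambda_n\ge0$ satisfy $\big(\sum_n\lambda_n\big)\prod_n(1+1/b_n)<1$. Put*
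$$\xi_n=\zeta_n+\lambda_n|\zeta_n|^2-b_n|1+\lambda_n\zeta_n|^2,$$
*and let $\theta_n$ be the measure of the set of $\phi\in[0,\pi)$ with $\operatorname{Re}\xi_n+\rho_n|\xi_n|\cos2\phi<0$. Then $\sum_n\theta_n\ge\pi$.*

*Proof.* Let $a=\operatorname{Re}(e^{i\phi}v)$ and $y_n=a_n+\lambda_n(Ja)_n$. The identity $\langle\operatorname{Re}P,\operatorname{Re}Q\rangle=\frac12\operatorname{Re}(P^\top\bar Q+P^\top Q)$ gives
$$\langle(Ja)_n-b_ny_n,\,y_n\rangle=\tfrac12|v_n|^2\big(\operatorname{Re}\xi_n+\rho_n|\xi_n|\cos(2\phi+\phi_n)\big)$$
for some constant $\phi_n$. The vector $a$ vanishes for at most one $\phi\in[0,\pi)$. If $\sum_n\theta_n<\pi$, we can thus choose $\phi$ with $a\ne0$ and
$$b_n|y_n|^2\le\langle(Ja)_n,y_n\rangle\qquad\text{for all }n.$$

Put $e=y-a$, so that $\|e\|\le(\sum_n\lambda_n)\|a\|$. Let $y_S$ denote $y$ with the blocks outside $S$ set to zero. Whenever $y_S\ne0$, some $n\in S$ has $y_n\ne0$ and $\langle(Jy_S)_n,y_n\rangle\le0$. For this player,
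$$b_n|y_n|\le\|a-y_S\|\le\|e\|+\|y_{-S}\|.$$
Removing $n$ from $S$ multiplies the last expression by at most $1+1/b_n$. Start from $S=[N]$ and repeat until $y_S=0$. This gives the contradiction
$$\|a\|\le\|e\|+\|y\|\le\|e\|\prod_n(1+1/b_n)<\|a\|.\qquad∎$$

When $\rho_n|\xi_n|>0$, the angle $\theta_n$ is the arccosine of $\operatorname{Re}\xi_n/(\rho_n|\xi_n|)$, with that ratio clipped to $[-1,1]$. As $\operatorname{Im}\xi_n=\operatorname{Im}\zeta_n$, we obtain
$$\theta_n\le\arctan\frac{\rho_n|\operatorname{Im}\zeta_n|}{\operatorname{Re}\xi_n}\qquad\text{if }\operatorname{Re}\xi_n>0,\tag{12}$$
$$\theta_n\le\frac\pi2\Big(1+\frac{|\operatorname{Re}\xi_n|}{\rho_n|\xi_n|}\Big)\qquad\text{if }\rho_n|\xi_n|>0.\tag{13}$$

### D.3 Proof of sufficiency

We choose parameters that violate Lemma D.1. Put $C=32N3^N$, and take $c=c_N$ sufficiently small in terms of $N$. Implied constants depend only on $N$. The hypotheses give
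$$\eta_n\le c\beta^{n+1}\quad(n\ge1),\qquad\omega_{n-2}\le c\beta^n\omega_n\quad(n\ge3).\tag{14}$$
Let $k\ge0$ be the least index with $\beta^{k+2}\omega_{k+1}^2\ge C$, or $k=N$ if there is none. If $k\ge1$, then
$$\beta^{k+1}\omega_k^2<C,\qquad\eta_n\omega_n^2\le\eta_k\omega_k^2\le cC\le\tfrac12\quad(n\le k).\tag{15}$$

**Two choices of parameters.** Fix $j\le k$. Call players $1,\dots,j$ *quick*, and give them $b_n=\beta/2$ and $\lambda_n=0$. By (11) and (15), $\operatorname{Re}\xi_n\ge\beta/4$. Hence (12) gives
$$\theta_n\le\arctan(4\rho_n\omega_n).\tag{16}$$

Every other player gets $b_n=1$ and $\lambda_n\in\{0,\lambda\}$, where $\lambda=4\beta^j/C$. The hypothesis of Lemma D.1 holds because $N\lambda\cdot3^N\beta^{-j}=1/8$.

Call $n>j$ *sluggish* if she gets $\lambda_n=\lambda$ and satisfies $\beta^{j+2}\omega_n^2\ge C$. For such a player, $X=\lambda\beta^2\omega_n^2\ge4$, and $\eta_n\le\lambda\beta/2$ by (14). Thus (11) gives
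$$\operatorname{Re}\xi_n=(1-2\lambda)\operatorname{Re}\zeta_n+\lambda(1-\lambda)|\zeta_n|^2-1\ge-\frac X4+\frac{3X}4-\frac X4=\frac X4,$$
and therefore
$$\theta_n\le\arctan\frac{C}{\beta^{j+1}\omega_n}.\tag{17}$$

**Case 1: $k\le2$, or $\rho_{k-1}\omega_{k-1}\omega_{k-2}\le\sqrt c$.** Take $j=k$ and make all later players sluggish. Every $\theta_n$ is below $\pi/2$, which finishes the proof if $N\le2$.

Otherwise, put $T_n=\tan\theta_n$. Any three players include two with $T_mT_n=O(\sqrt c)$, as (14)–(17) show:

- *Three quick players.* If the middle index is $k-1$, the first two have product at most $16\sqrt c$. Otherwise their product is at most $16\omega_{k-2}^2\le16c^2C$.
- *Two quick and one sluggish.* The first and last have product at most $4C\omega_{k-1}/(\beta^{k+1}\omega_{k+1})\le4Cc$.
- *One quick and two sluggish.* The first and last have product at most $4C\omega_k/(\beta^{k+1}\omega_{k+2})\le4Cc$.
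- *Three sluggish players.* The first and last have product at most
$$\frac{C^2}{\beta^{2k+2}\omega_{k+1}\omega_{k+3}}\le\frac{C^2c\beta^3}{\beta^{k+2}\omega_{k+1}^2}\le Cc.$$

Sort the tangents as $T_{(1)}\ge T_{(2)}\ge\cdots$. Then $T_{(3)}^2\le T_{(2)}T_{(3)}=O(\sqrt c)$. With $\mu=1/\max(1,T_{(2)})$, this gives $T_{(3)}=O(c^{1/4}\mu)$. The second-largest angle is at most $\pi/2-\pi\mu/4$, so
$$\sum_n\theta_n\le\pi-\frac{\pi\mu}{4}+O(c^{1/4}\mu)<\pi.$$

**Case 2: $k\ge3$ and $\rho_{k-1}\omega_{k-1}\omega_{k-2}>\sqrt c$.** Put $\ell=\beta^{k-1}\omega_k$. From (15), (14) and the case assumption, respectively,
$$\ell^2<C,\qquad\omega_{k-2}\le c\beta\ell,\qquad\frac1{\rho_{k-1}\beta\omega_{k-1}}<\sqrt c\,\ell.\tag{18}$$
Take $j=k-2$ and $\lambda_{k-1}=0$. Make players $k,\dots,N$ sluggish, which is allowed because
$$\beta^k\omega_k^2\ge\ell\beta\omega_{k-1}>c^{-1/2}\ge C.$$
We bound the angles using (18).

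- For $n\le k-2$, (16) gives $\theta_n\le4c\ell$.
- For $n=k-1$, we have $\xi_n=\zeta_n-1$, and (15) gives $|\operatorname{Re}\xi_n|\le1$. It also gives $|s|^2\le1/2$, so $|\xi_n|\ge|\operatorname{Im}\zeta_n|\ge\beta\omega_n/2$. By (13), $\theta_{k-1}\le\pi/2+\pi\sqrt c\,\ell$.
- For $n=k$, (17) gives $\theta_k\le\arctan(C/\ell)\le\pi/2-\ell/(2C)$.
- For $n>k$, (17) and (14) give $\theta_n\le Cc/\omega_{k-1}\le Cc\,\ell$.

Adding these bounds,
$$\sum_n\theta_n\le\pi-\frac{\ell}{2C}+O(\sqrt c\,\ell)<\pi.$$
Both cases contradict Lemma D.1, which proves (a). ∎

### D.4 Proof of necessity

Suppose that $\eta_n>(3\beta)^n\eta_{n-2}$. For a parameter $\tau\in(0,1]$, let the first $n$ players play Jordan's cycle:
$$f_1=-\tau x_1x_n,\qquad f_m=\tau x_mx_{m-1}\quad(2\le m\le n).$$
Give the remaining players zero payoffs, so that they never gain.

A player on the cycle can gain only if her predecessor moves. A joint improvement would therefore involve the whole cycle, but then the product of its gains would be negative. So the game is collectively rational.

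With entropy regularizers, the origin is the smoothed equilibrium. A number $z$ is an eigenvalue of (2) whenever
$$\psi(z):=\prod_{m\le n}\Big(1+\frac{z-1}{\eta_m}\Big)=-(\tau/\beta)^n.$$

Put $\sigma=\sqrt{\eta_{n-2}\eta_{n-1}}$, and follow the arc $z=e^{i\phi}$ from $\phi=0$ to $\phi=2\arctan\sigma$. Along it, $|z-1|\le2\sigma$. Since $\eta_{n-1}\le\sigma\le\eta_{n-2}$,
$$|\psi(z)|\le\frac{3^n\sigma^2}{\eta_{n-1}\eta_n}=\frac{3^n\eta_{n-2}}{\eta_n}<\beta^{-n}.$$
At the end of the arc, the $m$-th factor has argument in $(0,\pi)$, with cotangent
$$\frac{\eta_m}{2\sigma}-\Big(1-\frac{\eta_m}2\Big)\sigma\le\frac{\eta_m}{2\sigma}.$$
Its argument is therefore at least that of $\eta_m+2i\sigma$. The product of these last numbers over $m=n-2,n-1,n$ has imaginary part at most $2\sigma(3\sigma^2-4\sigma^2)<0$. Their arguments thus sum to more than $\pi$.

So the argument of $\psi$ runs from $0$ to more than $\pi$ along the arc, while $0<|\psi|<\beta^{-n}$. Both facts persist when the arc is dilated by a factor slightly above one. Hence some $z$ with $|z|>1$ has $\psi(z)\in(-\beta^{-n},0)$. Choosing $\tau=\beta|\psi(z)|^{1/n}$ makes the origin unstable, which proves (b). ∎

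## E Proof of Corollary 1

For the upper bound, take $\beta=\varepsilon/(2\log K)$, $\eta_1=1$, and equality in (3). Then
$$\eta_N=(50N)^{2-2N}\Lambda^{2-2N^2}.$$
The smoothed equilibrium is stable by Appendix C. It is an $\varepsilon/2$-approximate Nash equilibrium because entropy has range at most $\log K$. Each player's gain from her best deviation is $2$-Lipschitz in the profile, so it suffices to come within distance $\varepsilon/4$. Theorem 2 gives the stated time.

For the lower bound, take any admissible $(\beta,\eta)$. Use two-action games in which only the slowest player has a nonzero payoff, $f_N=ax_N$. These games are collectively rational.

With $a=\min(\beta,1)$, her limiting gain from deviation is $a(1-\tanh(a/\beta))>a/5$. Hence $\beta\le5\varepsilon$. Iterating Theorem 3(b) now gives $\eta_N\le(15\varepsilon)^{\kappa_N}$.

With $a=1$ and $x_N(0)=-1$, her gain from deviation at time $t$ is at least $2(1-\eta_N)^t$. This exceeds $1$ for all $t<1/(2\eta_N)$, so $T(\varepsilon)\ge\frac12(15\varepsilon)^{-\kappa_N}$. ∎
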